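# Sharp Error Bounds for Continuous Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Le Roux and Bengio showed that a continuous neural network whose input weights follow a piecewise smooth curve can be approximated within $O(h^{-2})$ by an affine network with $h$ pieces. This article determines the optimal rate. For a curve of smoothness $s>0$, the uniform error is $O(h^{-1-2s})$, with a constant independent of the input dimension $d$, and no better dimension-free bound holds. This gives $h^{-3}$ under the hypothesis of their theorem and $h^{-5}$ under the hypothesis used in its proof. We also find the optimal joint dependence on $h$ and $d$, up to logarithms and for polynomially bounded weights, whenever $d$ is at least a fixed power of $h$. The upper bounds are attained with bounded weights, and the rates are the same for affine and for ordinary networks.

## 1 Introduction

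In (Le Roux and Bengio, 2007), the hidden layer of a neural network was replaced by a curve of weights, extending the infinite networks of (Neal, 1994). The main approximation theorem of that paper bounds the error made when the curve is replaced by a polygon with $h$ sides. We ask how small this error can be made.

Let $x\in\mathbb R^d$ and $\tilde x=(x,1)$. A function $V:[0,1]\to\mathbb R^{d+1}$ and two reals $\alpha,\beta$ define the output

$$\phi_{V,\alpha,\beta}(x)=\beta+\alpha\int_0^1\tanh(V(z)\cdot\tilde x)\,dz. \tag{1}$$

This is an *ordinary network with $h$ pieces* if $V$ is constant on each of at most $h$ intervals, which amounts to having $h$ hidden units. It is an *affine network with $h$ pieces* if $V$ is continuous and is affine on each of at most $h$ intervals. We write $|\cdot|$ for the Euclidean norm and measure errors by $\|f\|=\sup_{|x|\le1}|f(x)|$. Other bounded input sets reduce to this one by rescaling.

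Theorem 2 of (Le Roux and Bengio, 2007) approximates $f^*=\phi_{V^*,\alpha^*,\beta^*}$ within $Ch^{-2}$ by an affine network. It is stated for piecewise $C^1$ curves $V^*$, although its proof uses a bounded second derivative. When that proof is read with Euclidean norms, $C$ does not depend on $d$.

Other results apply to this problem. Building on (Barron, 1993) and (Makovoz, 1996), Siegel and Xu (2021) treat smoothly parametrized dictionaries. For a curve of smoothness $s$ they obtain $h^{-1/2-s}$ in type-2 spaces, such as $L^p$ with $2\le p<\infty$. Uniform bounds of the same kind appear in (Mhaskar, 2020) and (Mhaskar and Mao, 2023), with a logarithmic factor and constants that grow with the dimension. When $d$ is fixed, analyticity gives convergence faster than any power of $h$ (Mhaskar, 1996; Wang, Wang and Ziyin, 2026). Those constructions reproduce polynomials of growing degree in $d$ variables, which is unaffordable when $d$ is a power of $h$.

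We show that the optimal dimension-free exponent is $1+2s$, twice the exponent $1/2+s$. More generally, for any fixed $\gamma>0$ and all $d\ge h^\gamma$, the worst-case error is governed by

$$\Psi_s(h,d)=\inf_{k\in\{2,3,\dots\}}\ h^{-1-ks}\,d^{\,s(k-1)(k-2)/2}. \tag{2}$$

The infimum is attained when $d^{k-2}\le h\le d^{k-1}$. Table 1 lists the first three regimes.

| Input dimension | $\Psi_s(h,d)$ | $s=1$ | $s=2$ |
|---|---|---|---|
| $d\ge h$ | $h^{-1-2s}$ | $h^{-3}$ | $h^{-5}$ |
| $h^{1/2}\le d\le h$ | $d^{s}h^{-1-3s}$ | $d\,h^{-4}$ | $d^2h^{-7}$ |
| $h^{1/3}\le d\le h^{1/2}$ | $d^{3s}h^{-1-4s}$ | $d^3h^{-5}$ | $d^6h^{-9}$ |

Table 1: The error rate as a function of width and input dimension.

Section 2 proves the upper bound (Theorem 1), with no logarithmic factor. Section 3 proves two lower bounds. For $d\ge h+2$, the first matches it up to a constant and allows arbitrary weights (Theorem 2). For smaller $d$, the second matches it up to logarithms when the weights are polynomially bounded (Theorem 3).

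## 2 Upper bounds

### 2.1 Core idea

Write $s=q+\theta$, where $q\ge0$ is an integer and $0<\theta\le1$. For $L\ge1$, let $\mathcal A^s(L)$ be the set of functions $V^*:[0,1]\to\mathbb R^{d+1}$ with $|V^*|\le L$ that have the following property. For every $n\ge1$ there is a function $P_n$, polynomial of degree at most $q$ on each of at most $n$ intervals, such that

$$\sup_z|V^*(z)-P_n(z)|\le Ln^{-s}. \tag{3}$$

By Taylor's formula, this covers bounded curves with finitely many jumps whose $q$-th derivative is $\theta$-Hölder between the jumps. Here $L$ depends only on $s$, the two bounds and the number of jumps. A bounded first derivative thus gives $s=1$, and a bounded second derivative gives $s=2$. Every curve of bounded variation also has $s=1$, as one sees by cutting the range of its variation function into $n$ equal parts.

Approximating the curve itself cannot do better than eq. 3 in general, so we approximate its moments $\int(V^*\cdot y)^K dz$. We split each moment into a part of low rank and a remainder that contains a product of $k$ approximation errors. Compressing the remainder gains a further factor $1/h$.

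To expand tanh in moments, we first localize the curve. Put $\sigma=\min(s,1)$ and $D=d+1$.

**Lemma 1.** *If $V^*\in\mathcal A^s(L)$ and $m\ge1$, then $[0,1]$ can be split into at most $m^2$ intervals, on each of which the range of $V^*$ has diameter at most $(4q^2+2)Lm^{-\sigma}$.*

*Proof.* We have $|P_m|\le2L$, so Markov's inequality for polynomials gives $|P_m'|\le4q^2L/|J|$ on each piece $J$ of positive length. Cut each piece into $m$ equal parts. On each part, $V^*$ varies by at most $4q^2L/m+2Lm^{-s}$. □

### 2.2 Approximating a form

A *form* of degree $K\ge1$ is a homogeneous polynomial on $\mathbb R^D$, identified with its symmetric coefficient tensor. Let $\|F\|_2$ be the Euclidean norm of this tensor, and let $\|F\|_\infty=\sup_{|y|\le1}|F(y)|$. The inner product of $F$ with the form $(u\cdot y)^K$ is $F(u)$.

A *product* is a form $\prod_{i=1}^K(u_i\cdot y)$ with all $|u_i|\le1$. Its tensor is the symmetrization of $u_1\otimes\dots\otimes u_K$, so its Euclidean norm is at most 1. We use two measures of complexity:

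- $F$ has *size* $(N,\lambda)$ if it is a linear combination of at most $N$ products, with coefficients whose absolute values sum to at most $\lambda$.
- $F$ has *mass* at most $\lambda$ if it has size $(N,\lambda)$ for some $N$.

The set of products is compact and symmetric. The forms of mass at most 1 make up its convex hull, which is compact and therefore closed under taking averages.

The next lemma combines two known arguments. One is Maurey's sampling (Pisier, 1981). The other is the greedy tensor approximation of (de la Vega et al., 2005). Both are studied for symmetric tensors in (Ergür, Rebollo Bueno and Valettas, 2022).

**Lemma 2.** *Let $F$ have degree $K$ and mass at most $\lambda$.*

*(a) For every $N\ge1$, some form $G$ of size $(2N,2\lambda)$ satisfies $\|F-G\|_\infty\le\lambda/N$.*

*(b) $F$ itself has size $(2D^{K-1},2\lambda)$.*

*Proof.* Write $F=\lambda\,\mathbb E\pi$ for a random product $\pi$. The average of $N$ independent copies of $\lambda\pi$ has mean squared distance at most $\lambda^2/N$ from $F$. Hence $F=G_0+T$, where $G_0$ has size $(N,\lambda)$ and $\|T\|_2^2\le\lambda^2/N$.

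(a) As long as $\|T\|_\infty>\lambda/N$, pick a unit vector $u$ with $|T(u)|>\lambda/N$ and move the term $\operatorname{sign}(T(u))\frac\lambda N(u\cdot y)^K$ from $T$ to $G_0$. This lowers $\|T\|_2^2$ by
$$\frac{2\lambda}{N}|T(u)|-\frac{\lambda^2}{N^2}>\frac{\lambda^2}{N^2}.$$
The process therefore stops after at most $N$ steps.

(b) Take $N=D^{K-1}$. Fixing the first $K-1$ indices of the tensor $T$ gives
$$T(y)=\sum_{\mathbf i}y_{i_1}\cdots y_{i_{K-1}}(u_{\mathbf i}\cdot y),\qquad \sum_{\mathbf i}|u_{\mathbf i}|^2=\|T\|_2^2.$$
There are $N$ terms, and $\sum|u_{\mathbf i}|\le\sqrt N\|T\|_2\le\lambda$. □

### 2.3 Approximating the moments of a curve

Fix an integer $k\ge2$ and set
$$\kappa=1+ks,\qquad \Gamma=D^{s(k-1)(k-2)/2}.$$

The main step uses the Abel–Goncharov formula (see Davis, 1963), a variant of Taylor's formula in which each derivative is evaluated at its own point. We evaluate the $j$-th derivative on an approximation of the curve that has about $N/D^{j-1}$ pieces. This offsets the factor $D^{j-1}$ in Lemma 2(b).

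**Lemma 3.** *There is $B=B(k,q)$ with the following property. Let $I\subset[0,1]$ be an interval, $M\ge1$, and $W:I\to\mathbb R^D$ with $|W|\le1$. Suppose that, for every $m\ge1$, $W$ is uniformly within $Mm^{-s}$ of a function with at most $m$ polynomial pieces of degree at most $q$. Let $N\ge1$ be an integer, and let $Q_0$ be measurable with $|W-Q_0|\le\varepsilon_0\le\min(1,MN^{-s})$. For $K\ge1$ put*

$$F_K(y)=\int_I\big[(W(z)\cdot y)^K-(Q_0(z)\cdot y)^K\big]\,dz. \tag{4}$$

*Then some form $G_K$ of size $(B^KN,\,B^K\varepsilon_0)$ satisfies*
$$\|F_K-G_K\|_\infty\le B^KM^k\,\Gamma N^{-\kappa}.$$

*Proof.* Passing from $k-1$ to $k$ multiplies $M^k\Gamma N^{-\kappa}$ by $M(D^{k-2}/N)^s$. If $D^{k-2}>N$, then $k\ge3$ and the claim follows from the claim for $k-1$. By induction on $k$, we may thus assume $D^{k-2}\le N$.

For $1\le j\le k-1$ let
$$m_j=\lceil N/D^{j-1}\rceil,\qquad \varepsilon_j=\min\big(1,M(D^{j-1}/N)^s\big).$$
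Then $m_jD^{j-1}\le2N$ and $\varepsilon_0\le\varepsilon_1\le\dots\le\varepsilon_{k-1}\le1$. Choose $Q_j$ with at most $m_j$ polynomial pieces such that $|W-Q_j|\le\varepsilon_j$, taking $Q_j=0$ when $\varepsilon_j=1$.

Let $t_0,\dots,t_{k-1}$ be independent and uniform on $[0,1]$. For each $z$ define
$$U_0=W,\qquad \Delta_j=U_j-Q_j,\qquad U_{j+1}=Q_j+t_j\Delta_j .$$
The point $U_j$ is a convex combination of $W,Q_0,\dots,Q_{j-1}$. Consequently $|U_j|\le2$, $|Q_j|\le2$ and $|\Delta_j|\le2\varepsilon_j$.

For $\psi(t)=t^K$, the fundamental theorem of calculus gives
$$\psi^{(j)}(U_j\cdot y)=\psi^{(j)}(Q_j\cdot y)+(\Delta_j\cdot y)\int_0^1\psi^{(j+1)}(U_{j+1}\cdot y)\,dt_j .$$
Apply this for $j=0,\dots,k-1$ and integrate over $I$. We obtain $F_K=A_1+\dots+A_{k-1}+T$, where

$$A_j(y)=\int_I\psi^{(j)}(Q_j\cdot y)\,H_j(z,y)\,dz,\qquad H_j(z,y)=\mathbb E\prod_{i=0}^{j-1}(\Delta_i\cdot y),$$

$$T(y)=\int_I\mathbb E\Big[\psi^{(k)}(U_k\cdot y)\prod_{i=0}^{k-1}(\Delta_i\cdot y)\Big]dz .$$

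*The terms $A_j$.* These vanish for $j>K$, so let $j\le K$. Let $J$ be a piece of $Q_j$ of positive length, and extend that polynomial piece to the closure of $J$. Choose nodes $z_0,\dots,z_{qK}$ in the closure that maximize the absolute value of the Vandermonde determinant. Their Lagrange polynomials $\ell_l$ are ratios of such determinants, so $|\ell_l|\le1$ on $J$.

The function $z\mapsto(Q_j(z)\cdot y)^{K-j}$ has degree at most $qK$ on $J$. The contribution of $J$ to $A_j$ is therefore exactly
$$\frac{K!}{(K-j)!}\sum_{l=0}^{qK}(Q_j(z_l)\cdot y)^{K-j}\int_J\ell_l(z)H_j(z,y)\,dz .$$
Each integral is a form of degree $j$ and mass at most $2^j\varepsilon_0|J|$. By Lemma 2(b) it has size $(2D^{j-1},2^{j+1}\varepsilon_0|J|)$. Summing over $l$ and over the at most $m_j$ pieces, we find that $A_j$ has size
$$\big(4(qK+1)N,\ \ 2(qK+1)K^k2^K\varepsilon_0\big).$$

*The remainder.* The form $T$ vanishes if $K<k$. In all cases its mass is at most
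$$\lambda=K^k2^K\prod_{i=0}^{k-1}\varepsilon_i\le K^k2^K\min\big(\varepsilon_0,\ M^k\Gamma N^{-ks}\big).$$
Lemma 2(a) provides $T'$ of size $(2N,2\lambda)$ with $\|T-T'\|_\infty\le\lambda/N$.

Take $G_K=A_1+\dots+A_{k-1}+T'$, and choose $B$ so that $4k(qK+1)K^k2^K\le B^K$ for all $K\ge1$. □

### 2.4 From forms to hidden units

Let $g_K=\tanh^{(K)}/K!$. Since $|\tanh\zeta|\le1$ for $|\operatorname{Im}\zeta|\le\pi/4$, Cauchy's estimate gives $|g_K|\le(4/\pi)^K$ on $\mathbb R$. Also $|\tilde x|\le\sqrt2$ and $4\sqrt2/\pi<2$. So every form $F$ of degree $K$ satisfies

$$|g_K(t)F(\tilde x)|\le2^K\|F\|_\infty\qquad(t\in\mathbb R,\ |x|\le1). \tag{5}$$

We realize such terms by finite differences in the weights, a standard device (Mhaskar, 1996; Pinkus, 1999). Call $\sum|a_i|$ the *cost* of a sum of units $\sum_i a_i\tanh(v_i\cdot\tilde x)$.

**Lemma 4.** *For each integer $r\ge1$ there is $B=B(r)$ with the following property. Let $v\in\mathbb R^D$ and $0<\eta\le1$, and let $G$ have degree $K\ge1$ and size $(N,\lambda)$. Then $x\mapsto g_K(v\cdot\tilde x)G(\tilde x)$ is within $B^K\lambda\eta^r$, in the norm $\|\cdot\|$, of a sum of at most $B^KN$ units. This sum has cost at most $B^K\lambda/\eta$, and its weights satisfy $|v_i-v|\le1/4$.*

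*Proof.* The polarization identity
$$\prod_{i=1}^K(u_i\cdot y)=\frac{K^K}{2^KK!}\sum_{\nu\in\{\pm1\}^K}\nu_1\cdots\nu_K\Big(\frac1K\sum_i\nu_iu_i\cdot y\Big)^K$$
writes $G$ as a combination of at most $2^KN$ powers $(u\cdot y)^K$ with $|u|\le1$. The absolute values of the coefficients sum to at most $e^K\lambda$. It is thus enough to treat one such power.

Fix $x$. For $|t|\le1/4$ expand
$$\psi(t)=\tanh((v+tu)\cdot\tilde x)=\sum_{j\ge0}\psi_jt^j,\qquad \psi_j=g_j(v\cdot\tilde x)(u\cdot\tilde x)^j .$$
We have $|\psi_j|\le2^j$, and we wish to recover $\psi_K$.

Put $p=(r+1)K$. For $0\le l\le p$, let $\mu_l$ be the coefficient of $t^K$ in the Lagrange polynomial $\prod_{0\le m\le p,\,m\ne l}\frac{pt-m}{l-m}$. For $0\le j\le p$, the sum $\sum_l\mu_l(l/p)^j$ equals 1 if $j=K$ and 0 otherwise. Moreover,
$$\sum_l|\mu_l|\le\sum_l\frac{(2p)^p}{l!\,(p-l)!}=\frac{(4p)^p}{p!}\le11^p .$$
With $\tau=\eta^{1/K}/4$ it follows that
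$$\Big|\tau^{-K}\sum_l\mu_l\,\psi(\tau l/p)-\psi_K\Big|\le\tau^{-K}11^p\sum_{j>p}(2\tau)^j\le22^p\tau^{p-K}\le22^p\eta^r .$$
The sum on the left consists of $p+1$ units whose parameters do not depend on $x$. Its cost is at most $4^K11^p/\eta$. □

### 2.5 The error bound

**Theorem 1.** *Let $s>0$, $L\ge1$ and let $k\ge2$ be an integer. There is $C=C(s,L,k)$ such that the following holds for all $d,h\ge1$, all $V^*\in\mathcal A^s(L)$ and all $\alpha^*,\beta^*$. There is a network with $h$ pieces, which can be taken either ordinary or affine, such that $|\alpha|\le2|\alpha^*|$, $|V|\le L+1$ and*

$$\|\phi_{V,\alpha,\beta^*}-\phi_{V^*,\alpha^*,\beta^*}\|\le C|\alpha^*|\,h^{-1-ks}\,d^{\,s(k-1)(k-2)/2}. \tag{6}$$

*In particular, $k=2$ gives the bound $C(s,L)\,|\alpha^*|\,h^{-1-2s}$ in every dimension.*

*Proof.* We may assume $\alpha^*=1$ and $\beta^*=0$. All constants below, including those implied by $O(\cdot)$, depend only on $s,L,k$.

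Let $r=\lceil2\kappa/s\rceil$, and let $B\ge2$ be valid in Lemmas 3 and 4. This choice of $B$ does not involve $M$, so we can now set
$$\Lambda=2B^2,\qquad \delta=\frac1{4B^2\Lambda^\kappa},\qquad M=L/\delta .$$
Let $n$ be large enough that $\varepsilon_0:=Mn^{-s}\le1$. Write $f^*=f_0+f_1$, where $f_0=\phi_{P_n,1,0}$. We approximate each part with $O(n)$ units.

*Step 1: quadrature for $f_0$.* Refine the pieces of $P_n$ by the partition of Lemma 1 with $m=\lfloor\sqrt n\rfloor$. This gives at most $2n$ intervals. On each of them, $P_n$ is a polynomial whose range has diameter at most $\omega=O(n^{-\sigma/2})$.

Let $p=\lceil2\kappa/\sigma\rceil$. On each interval, expand tanh to order $p$ around one value of $P_n\cdot\tilde x$. By eq. 5, the function $z\mapsto\tanh(P_n(z)\cdot\tilde x)$ is within $(2\omega)^{p+1}$ of a polynomial of degree at most $pq$. Gauss quadrature with $pq+1$ nodes integrates this polynomial exactly and has positive weights.

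We obtain a sum of $O(n)$ units, of cost 1, that is within $2(2\omega)^{p+1}=O(n^{-\kappa})$ of $f_0$. Its weights are values of $P_n$, so their norms are at most $L+\delta$.

*Step 2: expansion of $f_1$.* By Lemma 1, split $[0,1]$ into $O(1)$ intervals on which the range of $V^*$ has diameter at most $\delta$. Fix one such interval $I$ and a value $v$ of $V^*$ on it. Put
$$W=(V^*-v)/\delta,\qquad Q_0=(P_n-v)/\delta .$$
These satisfy the hypotheses of Lemma 3 for every $1\le N\le n$. With $F_K$ as in eq. 4, the contribution of $I$ to $f_1$ is the uniformly convergent series

$$\sum_{K\ge1}\delta^Kg_K(v\cdot\tilde x)F_K(\tilde x). \tag{7}$$

Let $N_K=\lfloor n\Lambda^{-K}\rfloor$. If $N_K\ge1$, take $G_K$ from Lemma 3 with $N=N_K$. Otherwise take $G_K=0$. In both cases

$$\|F_K-G_K\|_\infty\le2^\kappa M^k(B\Lambda^\kappa)^K\,\Gamma n^{-\kappa}. \tag{8}$$

In the first case this follows from $N_K\ge n\Lambda^{-K}/2$. In the second it follows from $\|F_K\|_\infty\le1+2^K$ and $n<\Lambda^K$.

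Since $2\delta B\Lambda^\kappa\le1/2$, eqs. 5 and 8 show that replacing every $F_K$ by $G_K$ changes eq. 7 by at most $2^\kappa M^k\Gamma n^{-\kappa}$.

*Step 3: realization of $f_1$.* Apply Lemma 4 with $\eta=n^{-s/2}$ to each nonzero $G_K$, and multiply by $\delta^K$. As $B^2/\Lambda=1/2$ and $\delta B^2\le1/2$:

- the number of units is at most $\sum_KB^{2K}N_K\le n$;
- the additional error is at most $\sum_K(\delta B^2)^K\varepsilon_0\eta^r\le n^{-\kappa}$;
- the cost is at most $\sum_K(\delta B^2)^K\varepsilon_0/\eta\le Mn^{-s/2}$.

Now add the contributions of all the intervals $I$ to the sum from Step 1. The result has $H\le C_0n$ units, weights of norm at most $L+1$, cost at most $1+O(n^{-s/2})$ and error $O(\Gamma n^{-\kappa})$. The cost is at most 2 once $n$ exceeds a constant.

*Step 4: the function $V$.* Since tanh is odd, we can make all output weights positive. Let $\alpha$ be their sum, and let $V$ equal $v_i$ on an interval of length $a_i/\alpha$. This is an ordinary network with $H$ pieces.

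To make it affine, shrink these intervals by a factor $1-\zeta$ and join consecutive values, cyclically, by $H$ affine segments of total length $\zeta$. The new $V$ is continuous, has $2H$ pieces and satisfies $V(0)=V(1)$. The output moves by at most $4\zeta$, and we take $\zeta=n^{-\kappa}$.

Choosing $n=\lfloor h/(2C_0)\rfloor$ and using $D\le2d$ proves eq. 6 for all $h$ above a constant. For the remaining $h$, take $\alpha=0$ and $V=0$, and enlarge $C$. □

The network thus consists of a quadrature rule and a correction whose cost tends to zero. The faster rate does not rely on cancellations between large output weights.

## 3 Lower bounds

### 3.1 Smooth targets

The lower bounds need no jumps. Let $\mathcal H^s$ be the set of infinitely differentiable $V^*:[0,1]\to\mathbb R^{d+1}$ such that
$$|V^*|\le2,\qquad |V^{*(q)}(z)-V^{*(q)}(z')|\le|z-z'|^\theta .$$
Taylor's formula gives $\mathcal H^s\subset\mathcal A^s(2)$.

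Call *bump* a smooth function $\chi$ with compact support in $(0,1)$ and $|\chi|\le1$, extended with period 1.

**Lemma 5.** *Let $\chi$ be a bump, $m\ge1$ an integer, and $u_0,\dots,u_{m-1}$ vectors of norm at most 1. The function $w(z)=m^{-s}\chi(mz)\,u_{\lfloor mz\rfloor}$, with $w(1)=0$, is smooth and bounded by 1. Its $q$-th derivative is $\theta$-Hölder with a constant depending only on $\chi$ and $s$.*

*Proof.* The function vanishes near the multiples of $1/m$, so it is smooth. We have $|w^{(q)}|\le Cm^{-\theta}$ and $|w^{(q+1)}|\le Cm^{1-\theta}$. Use the first bound when $|z-z'|\ge1/m$ and the second otherwise. □

### 3.2 More inputs than pieces

We use the familiar fact that a narrow network is constant along some direction.

**Theorem 2.** *For every $s>0$ there is $c>0$ such that, whenever $d\ge h+2$, some $V^*\in\mathcal H^s$ satisfies*
$$\|\phi_{V^*,1,0}-\phi\|\ge c\,h^{-1-2s}$$
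*for every ordinary or affine network $\phi$ with $h$ pieces, whatever its weights.*

*Proof.* Let $N=h+2$, and let $\chi$ be a nonzero bump with $\int_0^1\chi=0$. Number the coordinates of $\mathbb R^d$ from 0 and set
$$V^*(z)=\big(\rho N^{-s}\chi(Nz)\,e_{\lfloor Nz\rfloor},\ 1\big).$$
By Lemma 5, $V^*\in\mathcal H^s$ for a small enough $\rho=\rho(s)\le1/2$. The target is
$$f^*(x)=\frac1N\sum_{i=0}^{N-1}\int_0^1\tanh\big(1+\rho N^{-s}\chi(t)x_i\big)\,dt .$$

On $[1/2,3/2]$, $\tanh''$ is bounded above by a negative constant. Expand tanh at 1 and note that the linear term integrates to zero. For every unit vector $x$ in the span of $e_0,\dots,e_{N-1}$, this gives
$$f^*(0)-f^*(x)\ge c'N^{-1-2s}\sum_ix_i^2=c'N^{-1-2s}.$$

The weight function $V$ of $\phi$ takes its values in a space of dimension at most $h+1$. Hence one of these unit vectors satisfies $V(z)\cdot(x,0)=0$ for all $z$, so that $\phi(x)=\phi(0)$. The error at $0$ or at $x$ is then at least $c'N^{-1-2s}/2$. □

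### 3.3 Fewer inputs than pieces

When $d<h$ there may be no such direction. We use instead a curve that oscillates at the scales appearing in Lemma 3, together with a comparison of packing and covering numbers, as in (Makovoz, 1996).

**Theorem 3.** *For all $s,\gamma>0$ there are $C$ and $h_0$ with the following property. If $h\ge h_0$, $d\ge h^\gamma$ and $h\le R\le e^h$, then some $V^*\in\mathcal H^s$ satisfies*
$$\|\phi_{V^*,1,0}-\phi_{V,\alpha,\beta}\|\ge\frac{\Psi_s(h,d)}{(\log R)^{C}}$$
*for every ordinary or affine network with $h$ pieces such that $|\alpha|\le R$ and $|V|\le R$.*

*Proof.* By Theorem 2 we may assume $d\le h+1$. Constants depend only on $s$ and $\gamma$, and $h$ is large.

*Step 1: scales.* Put
$$k_0=\lceil3/\gamma\rceil+2,\qquad b=\lfloor d/k_0\rfloor,\qquad N_0=\lceil h\log^2R\rceil\le h^3 .$$
For large $h$ we have $b\ge\max(2,d/(2k_0))$ and $b^{k_0-1}\ge h^3$. So there is $k\in\{2,\dots,k_0\}$ with $b^{k-2}<N_0\le b^{k-1}$. As $k$ takes finitely many values, constants may depend on it.

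Let $N=b^{k-2}\lceil N_0/b^{k-2}\rceil$, so that $N_0\le N\le\min(2N_0,b^{k-1})$. Define the integers
$$n_1=N,\qquad n_j=N/b^{j-2}\quad(2\le j\le k).$$

Fix a nonnegative bump $\chi$ equal to 1 on a subset of $[0,1]$ of measure at least $1-1/(2k)$. The set
$$Z=\{z\in[0,1]:\chi(n_jz)=1\text{ for all }j\}$$
has measure at least $1/2$. Call the cell $I_i=[i/N,(i+1)/N)$ *good* if $|Z\cap I_i|\ge1/(4N)$. The other cells contribute at most $1/4$ to the measure of $Z$, so at least $N/4$ cells are good.

*Step 2: a family of targets.* By comparing volumes, the unit ball of $\mathbb R^b$ contains a set $\mathcal U$ of at least $2^b$ points at mutual distance at least $1/2$. Consider all sequences $u=(u_0,\dots,u_{N-1})$ with $u_i\in\mathcal U$ on good cells and $u_i=0$ on the others. There are at least $2^{bN/4}$ of them.

Choose $t_0\in[0,1]$ with $\tanh^{(k)}(t_0)\ne0$. With $e_0,\dots,e_{b-1}$ the basis of $\mathbb R^b$, let
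$$w_1(z)=\rho N^{-s}\chi(Nz)\,u_{\lfloor Nz\rfloor},\qquad w_j(z)=\rho n_j^{-s}\chi(n_jz)\,e_{\lfloor n_jz\rfloor\bmod b}\quad(2\le j\le k).$$
Since $kb\le d$, we can form
$$V_u=(w_1,\dots,w_k,0,\dots,0,t_0)\in\mathbb R^{d+1},\qquad f_u=\phi_{V_u,1,0}.$$
Take the constant $\rho>0$ small enough that $V_u\in\mathcal H^s$, by Lemma 5, and that $\tanh^{(k)}$ has no zero on $[t_0-\rho,t_0+\rho]$.

For $z\in I_i$, the numbers
$$i_j=\lfloor n_jz\rfloor\bmod b=\lfloor i/b^{j-2}\rfloor\bmod b\qquad(2\le j\le k)$$
are the digits of $i$ in base $b$. They determine $i$, because $N\le b^{k-1}$.

*Step 3: separation.* Let $u\ne u'$. Pick a good cell $I_i$ with $u_i\ne u_i'$, and let $v=(u_i-u_i')/|u_i-u_i'|$.

For $S\subset\{2,\dots,k\}$, define $x_S\in\mathbb R^d$ by blocks of length $b$. Block 1 is $v/k$, block $j$ is $e_{i_j}/k$ for $j\in S$, and all other entries are zero. Then $|x_S|\le1$.

Put $\xi_1=w_1\cdot v/k$, let $\xi_1'$ be the same function for $u'$, and put $\xi_j=w_j\cdot e_{i_j}/k$ for $j\ge2$. The integral formula for finite differences gives

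$$\sum_S(-1)^{k-1-|S|}(f_u-f_{u'})(x_S)=\int_0^1\!\int_{\xi_1'(z)}^{\xi_1(z)}\!\int_0^{\xi_2(z)}\!\!\cdots\!\int_0^{\xi_k(z)}\tanh^{(k)}(t_0+t_1+\dots+t_k)\,dt_k\cdots dt_1\,dz. \tag{9}$$

Outside $I_i$, some digit differs from the corresponding digit of $i$, so one of $\xi_2,\dots,\xi_k$ vanishes. On $I_i$ we have $\xi_1\ge\xi_1'$ and $\xi_2,\dots,\xi_k\ge0$. Since $|t_1+\dots+t_k|\le\rho$, the integrand has constant sign and is bounded away from zero. Finally, on $Z\cap I_i$,
$$\xi_1-\xi_1'\ge\frac{\rho n_1^{-s}}{2k},\qquad \xi_j=\frac{\rho n_j^{-s}}k\quad(j\ge2).$$

The left side of eq. 9 is at most $2^{k-1}\|f_u-f_{u'}\|$ in absolute value. Hence, for a constant $0<c\le1$,

$$\|f_u-f_{u'}\|\ge4\varepsilon,\qquad \varepsilon:=\frac cN\prod_{j=1}^kn_j^{-s}=c\,N^{-1-ks}\,b^{\,s(k-1)(k-2)/2}. \tag{10}$$

The bounds on $N$ and $b$ imply $\varepsilon\ge\Psi_s(h,d)/(\log R)^C$. They also imply $R^{-C}\le\varepsilon\le1$.

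*Step 4: counting.* Suppose that every $f_u$ is within $\varepsilon$ of a network as in the statement. Such a network can be written
$$\beta+\sum_{l=1}^ha_l\int_0^1\tanh\big(((1-t)v_l+tv_l')\cdot\tilde x\big)\,dt,$$
with $\sum|a_l|\le R$ and $|v_l|,|v_l'|\le R$. Since $\|f_u\|\le1$, we also have $|\beta|\le R+2$. It is thus described by at most $6hd$ numbers in $[-2R,2R]$.

If two such descriptions differ by at most $\zeta$ in each number, their outputs differ by at most
$$\zeta\big(1+h+R\sqrt{2(d+1)}\big)\le R^2\zeta .$$
Divide the parameter box into cubes of side at most $\varepsilon/R^2$. This takes at most $\exp(C'hd\log R)$ cubes, whereas the number of targets is at least
$$2^{bN/4}\ge\exp(c'hd\log^2R).$$
For large $h$, two distinct targets therefore have their networks in the same cube. These targets are within $3\varepsilon$ of each other, contradicting eq. 10. □

### 3.4 Do affine networks converge faster than ordinary ones?

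Let $E_s(h,d)$ be the supremum over $V^*\in\mathcal H^s$ of the distance from $\phi_{V^*,1,0}$ to the affine networks with $h$ pieces such that $|\alpha|\le h$ and $|V|\le h$.

**Corollary 1.** *Fix $s,\gamma>0$. For $h$ large enough and all $d\ge h^\gamma$,*
$$\frac{\Psi_s(h,d)}{(\log h)^C}\le E_s(h,d)\le C\,\Psi_s(h,d),$$
*where $C=C(s,\gamma)$. If $d\ge h+2$, then $E_s(h,d)$ has exact order $h^{-1-2s}$, with or without the bound on the weights. The same statements hold for ordinary networks.*

*Proof.* The infimum in eq. 2 is attained at some $k\le2+1/\gamma$, so Theorem 1 gives the upper bounds. The lower bounds are Theorem 2 and Theorem 3 with $R=h$. □

Le Roux and Bengio obtained $h^{-1}$ for ordinary networks and $h^{-2}$ for affine ones, and cautioned that these were only upper bounds. Corollary 1 shows that the two families have the same worst-case exponent throughout the range $d\ge h^\gamma$.

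## 4 Conclusions, Discussion, Future Work

For continuous networks whose weight curve has smoothness $s$, the optimal dimension-free uniform rate is $h^{-1-2s}$. The bound $h^{-2}$ thus improves to $h^{-3}$ for every curve of bounded variation, and to $h^{-5}$ for piecewise $C^2$ curves with bounded derivatives. As the width passes $d$, $d^2$, $d^3$ and so on, the exponent of $h$ increases by $s$ each time.

Several questions remain open. For $d\le h+1$, the lower bound loses a logarithmic factor and assumes a bound on the weights, although any bound of the form $\exp(h^{o(1)})$ leaves the exponent unchanged. When $d$ grows more slowly than every power of $h$, Theorem 1 gives convergence faster than every power but does not identify the rate. Finally, the greedy step of Lemma 2 requires finding large values of a form on the sphere, so the proof does not provide an efficient training algorithm. It also says nothing about the possible advantages of affine networks for gradient descent.

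## References

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39:930–945.

Davis, P. J. (1963). *Interpolation and Approximation*. Blaisdell.

de la Vega, W. F., Karpinski, M., Kannan, R., and Vempala, S. (2005). Tensor decomposition and approximation schemes for constraint satisfaction problems. In *Proceedings of the 37th ACM Symposium on Theory of Computing*.

Ergür, A. A., Rebollo Bueno, J., and Valettas, P. (2022). Approximate real symmetric tensor rank. arXiv:2207.12529.

Le Roux, N. and Bengio, Y. (2007). Continuous neural networks. In *Proceedings of the 11th International Conference on Artificial Intelligence and Statistics*.

Makovoz, Y. (1996). Random approximants and neural networks. *Journal of Approximation Theory*, 85:98–109.

Mhaskar, H. N. (1996). Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation*, 8:164–177.

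Mhaskar, H. N. (2020). Dimension independent bounds for general shallow networks. *Neural Networks*, 123:142–152.

Mhaskar, H. N. and Mao, T. (2023). Tractability of approximation by general shallow networks. arXiv:2308.03230.

Neal, R. (1994). *Bayesian Learning for Neural Networks*. PhD thesis, University of Toronto.

Pinkus, A. (1999). Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8:143–195.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'Analyse Fonctionnelle 1980–1981*. École Polytechnique.

Siegel, J. W. and Xu, J. (2021). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. arXiv:2101.12365.

Wang, H.-Y., Wang, M., and Ziyin, L. (2026). Width-independent compressibility of deep neural networks. arXiv:2608.21752.
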